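# Analysis of Random Exploration in a Generational Genetic Algorithm on OneMax+ZeroMax: For Large Populations, Crossover Raises the Tolerated Error Rate from 0 to 1/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random Local Search needs exponential time on OneMax if the obstructive ZeroMax objective is selected with a constant probability δ, as happens under ε-greedy exploration. We study generational algorithms with mutation rate χ/N, for constant χ > 0, and show that crossover decides whether they share this weakness. Without crossover, every constant δ > 0 forces a running time of $e^{N^{\Omega(1)}}$. This holds for every population size and for tournament or truncation selection of any pressure r ≥ 2. For bounded pressure the bound is $e^{\Omega(N)}$. With uniform crossover, binary tournaments and a population of size at least $N^{42}$, every strategy that errs with probability at most a constant δ < 1/2 finds the optimum in $O(\sqrt N)$ generations. The auxiliary objectives may then be arbitrary functions of the number of ones. Selecting ZeroMax with probability at least a constant δ > 1/2 makes the same algorithm need time $e^{\Omega(\sqrt N)}$. As a consequence, for every constant 0 < ε < 1, ε-greedy Q-learning with o(N) states, mean-fitness rewards and discount factor at most $N^{-1/2}$ is exponential without crossover and polynomial with it at population size $N^{42}$. All bounds hold with high probability.**

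## I. Introduction

This paper asks which evolutionary algorithms can afford an objective selector that keeps exploring. We first recall the setting, then state the results and compare them with earlier work. The remaining sections contain the proofs and a discussion of their scope.

### A. Auxiliary Objectives and Random Exploration

In the EA+RL method [2], a reinforcement learning agent decides in each generation which objective an evolutionary algorithm should follow. Some of the available objectives may be obstructive, and the agent does not know which ones. The basic test case has OneMax as the target and ZeroMax as the auxiliary objective.

With greedy Q-learning, Random Local Search (RLS) solves this problem in time $\Theta(N\log N)$ [3]. Buzdalov and Buzdalova [1] proved that random exploration destroys this performance: RLS needs exponential time under every strategy that selects ZeroMax with at least a constant probability. They also note that ε-greedy exploration did well in an application, and they suggest that it is useful only in the early stages of a run.

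EA+RL was designed for algorithms with populations, while RLS keeps one individual. It is therefore unclear whether the lower bound is a property of random exploration or of the algorithm under control.

### B. Main Results

We consider generational algorithms with population size λ and mutation rate χ/N. The following bounds hold with high probability.

| Algorithm | Probability of a wrong objective | Result |
|---|---|---|
| No crossover, any λ, bounded pressure r ≥ 2 | at least a constant δ > 0 | time $e^{\Omega(N)}$ (Theorem 1) |
| No crossover, any λ, any pressure r ≥ 2 | at least a constant δ > 0 | time $e^{N^{\Omega(1)}}$ (Theorem 1) |
| Uniform crossover, binary tournaments, $\lambda\ge N^{42}$ | at most a constant δ < 1/2 | $O(\sqrt N)$ generations (Theorem 4) |
| Uniform crossover, binary tournaments, $\lambda\ge N^{42}$ | at least a constant δ > 1/2 | time $e^{\Omega(\sqrt N)}$ (Theorem 11) |

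As in [1], the bounds cover strategies that depend on the whole history of the run. The upper bound also allows any set of auxiliary objectives that depend only on the number of ones. Corollary 10 applies it to a Q-learning agent that starts with no knowledge.

Thus neither a larger population nor stronger selection repairs the failure found in [1] for these algorithms. Two-parent crossover repairs it all the way to the exact optimum. The exponent 42 has not been optimized.

### C. Comparison with Previous Papers

Later analyses of EA+RL [4]–[6] and of learning hyper-heuristics [7] concern algorithms with one current solution. The positive results for EA+RL use greedy agents [4], [6] or preserve the best solution found [5].

Populations are known to absorb noise that strikes each evaluation independently [8], [9], including noise that negates the fitness [8]. An exploration step is different, because it reverses all comparisons of a generation at once.

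Without exploration, the mutation-only algorithms considered here are efficient for suitable polynomial λ when the pressure exceeds $e^\chi$ by a constant factor [10]. The lower-bound methods of Lehre [11] and Doerr [12] apply below that pressure. Theorem 1 holds above it as well. Its proof uses an exponential population potential, as in [12], together with the standard device of fractional moments.

The closest separation is due to Friedrich, Kötzing, Krejca and Sutton [13]. They show that the compact genetic algorithm tolerates Gaussian noise that defeats the (μ+1) EA. That algorithm stores a product distribution, so its bits are independent by construction. Exponential gains from two-parent crossover are known on specially constructed functions [14]. Here the target is OneMax, the population is explicit, and the two algorithms being compared differ only in crossover.

The order $\sqrt N$ for a fixed objective goes back to models that assume a normal fitness distribution [15], [16]. The idea that recombination helps in a changing environment comes from population genetics [17]. Our proof assumes neither normality nor independence of the bits. It follows a single line of descent, as Rabani, Rabinovich and Sinclair [18] do for crossover without selection. It controls that line by a Lyapunov function argument of the kind described in [19].

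## II. Benchmark Problem and Algorithm

### A. Description of Objectives

The *level* $z(x)$ of $x\in\{0,1\}^N$ is its number of zeros. The target objective is $f_1=N-z$ (OneMax), and the obstructive objective is $f_0=z$ (ZeroMax). All objectives are maximized. Only $f_0$ and $f_1$ are available, except in Theorem 4.

### B. GA + Q-learning Algorithm

The population $P_t$ consists of λ strings. We write $\mu_t$ for its empirical distribution and $m_t$ for its mean level. The mutation rate is $p=\chi/N$, where $\chi>0$ is a constant. A tournament samples individuals uniformly with replacement and returns a best one, breaking ties uniformly.

**Algorithm 1** GA + Q-learning

1. Fill $P_0$ with λ independent uniform strings. Set all Q-values to zero.
2. For $t=0,1,2,\dots$:
   - Let $s$ be the current state. With probability ε, choose $g\in\{f_0,f_1\}$ uniformly. Otherwise choose $g$ to maximize $Q(s,g)$, breaking ties uniformly.
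   - Create each of the λ members of $P_{t+1}$ independently. Select two parents from $P_t$ by independent binary tournaments under $g$. Take each bit independently from either parent with probability 1/2. Then flip each bit independently with probability $p$.
   - Let $s'$ be the new state, and set
   $$Q(s,g)\leftarrow(1-\alpha)Q(s,g)+\alpha\bigl(m_t-m_{t+1}+\gamma\max_{g'}Q(s',g')\bigr).$$

The reward $m_t-m_{t+1}$ is the gain in mean target fitness. The *history* at time $t$ consists of $P_0,\dots,P_t$ and the objectives chosen earlier. The state may be any function of the history. By *the GA* we mean Algorithm 1 with an arbitrary rule for choosing $g$.

**Definition 1.** *A **strategy** chooses the objective at random, with probabilities that depend on the history. Its **error probability** $\delta_t$ is the conditional probability of not choosing $f_1$ at time $t$. Following [1], a strategy on $\{f_0,f_1\}$ is **δ-bounded** if always $\delta_t\ge\delta$.*

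**Definition 2.** *A **mutation-only algorithm of pressure** $r\ge2$ starts like the GA. It creates each offspring independently, by drawing one parent from a distribution $\nu_t$ on $P_t$ and mutating it at rate $p$. The distribution satisfies:*

- *(P1) $\nu_t\le r\mu_t$;*
- *(P2) if $f_0$ is chosen, then $\nu_t(z\le k)\le\mu_t(z\le k)^r$ for all $k$.*

Tournaments of size $r$ satisfy both conditions. So does truncation selection, that is, uniform choice among the best $\lambda/r$ individuals, because $1-r(1-y)\le y^r$ for $y\in[0,1]$. The definition therefore includes the (1,λ) EA and the GA with crossover switched off.

The *running time* is the number of individuals created up to the first optimum. In the proofs, the algorithm and its strategy continue past that moment.

We write $a(\varphi)=\sum_xa(x)\varphi(x)$ for a measure $a$, and $y^+=\max(y,0)$. Throughout, $N$ is sufficiently large. Implicit constants depend only on the parameters declared constant, and never on $t$, λ or the strategy.

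## III. Analysis Without Crossover

**Theorem 1.** *Let $\delta\in(0,1)$ be a constant. Let a δ-bounded strategy control a mutation-only algorithm with population size λ and pressure $r\ge2$, both of which may depend on $N$.*

1. *If $r$ is bounded by a constant, there is a constant $c>0$ such that the running time exceeds $e^{cN}$ with probability at least $1-e^{-cN}$.*
2. *For arbitrary $r$, there is a constant $c>0$ such that the running time exceeds $e^{N^c}$ with probability at least $1-e^{-N^c}$.*

The reason is an asymmetry between the two objectives. A generation under $f_1$ multiplies the share of the best individuals by at most $r$. A generation under $f_0$ raises this share to the power $r$. We first turn this observation into inequalities for a potential, and then treat bounded and unbounded pressure in turn.

### A. A Potential for the Population

Fix $\theta_*\ge2$ with $\chi e^{-\theta_*}\le\ln2$, and let $K_0=\lfloor e^{-3\theta_*}N\rfloor$. For an integer $K\le K_0$, define
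$$H_t(K,\theta)=\mu_t\bigl(e^{\theta(K-z)^+}\bigr),\qquad \Psi_t=H_t(K_0,\theta_*).$$
For $0<\theta'\le\theta$, the definitions give
$$\Psi_t\le e^{\theta_*(K_0-K)}H_t(K,\theta_*),\qquad H_t(K,\theta')\le1+e^{\theta'-\theta}H_t(K,\theta).\tag{1}$$

Let mutation turn level $k$ into level $k'$. For $0<\theta\le2\theta_*$ we have
$$E\,e^{\theta(K-k')^+}\le2e^{\theta(K-k)^+}.\tag{2}$$
This is trivial if $K\le0$. Otherwise mark $\min(k,K)$ zeros of the parent, and let $F$ of them flip. Then $(K-k')^+\le(K-k)^++F$ and $Ee^{\theta F}\le\exp(pK_0e^\theta)\le2$.

**Lemma 2.** *Conditionally on the history and on the chosen objective, the following hold.*

1. *For either objective and $0<\theta\le2\theta_*$: $\;EH_{t+1}(K,\theta)\le2rH_t(K,\theta)$.*
2. *For $f_0$ and $0<\theta\le\theta_*$: $\;EH_{t+1}(K,2\theta)\le2H_t(K,\theta)^2$.*
3. *For $f_0$ and $1\le\theta\le\theta_*$: $\;EH_{t+1}(K,\theta)\le e^{-\chi/4}H_t(K,\theta)+2$.*

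*Proof:* Part 1 follows from (P1) and (2).

By (P2), the value $(K-z)^+$ of a parent under $f_0$ is stochastically at most the minimum of two independent values $Y,Y'$ drawn under $\mu_t$. Part 2 follows from $2\min(Y,Y')\le Y+Y'$ and (2).

For part 3, a parent of level $k\ge K$ contributes at most 2, by (2). For $k<K$, use $e^{\theta(K-k')^+}\le1+e^{\theta(K-k')}$ and
$$Ee^{\theta(k-k')}\le\exp\bigl(pke^\theta-p(N-k)(1-1/e)\bigr)\le e^{-\chi/4}.$$
By (P2), selection does not increase the mean of $e^{\theta(K-z)^+}$. ∎

**Lemma 3.** *For every $q\in(0,1)$ there is $A=A(q)\ge1$ with the following property. Let $\ell\ge1$ be an integer and let $\Gamma\ge1$. Suppose that, whenever $\Psi_t>\Gamma$,*
$$\Psi_{t+\ell}\le(2r)^{-A\ell}\Psi_t\tag{3}$$
*holds with conditional probability at least $q$. Put $\beta=1/(\sqrt A\,\ell\ln(2r))$. Then each $P_t$ contains the optimum with probability at most*
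$$\frac{15}{q}\bigl(\lambda\Gamma e^{-\theta_*K_0}\bigr)^\beta.$$

*Proof:* The ratio $Y=\Psi_{t+\ell}/\Psi_t$ has conditional mean at most $(2r)^\ell$. Let $\Psi_t>\Gamma$. We apply Hölder's inequality on the event that (3) fails and use $\beta\le1/\sqrt A$:
$$EY^\beta\le e^{-\sqrt A}+(1-q)^{1-1/\sqrt A}e^{1/\sqrt A}.$$
For large $A$ this is at most $1-q/2$.

For any value of $\Psi_t$, Jensen's inequality shows that the conditional mean of $\Psi^\beta$ grows by a factor of at most $e$ within ℓ generations. Hence
$$E\Psi_{t+\ell}^\beta\le(1-q/2)E\Psi_t^\beta+e\Gamma^\beta.$$
Also $E\Psi_0\le1+e^{\theta_*K_0}((1+e^{-\theta_*})/2)^N\le2$. It follows that $E\Psi_t^\beta\le2e^2\Gamma^\beta/q$ for all $t$. A population containing the optimum has $\Psi_t\ge e^{\theta_*K_0}/\lambda$, so Markov's inequality finishes the proof. ∎

### B. The Case of Bounded Pressure

*Proof of Theorem 1, part 1:* We use only Lemmas 2 and 3, so we may replace $r$ by its constant upper bound.

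Realize the strategy with independent coins, each of which *forces* $f_0$ with probability δ. In an unforced generation, $f_0$ is chosen with probability $(\delta_t-\delta)/(1-\delta)$. Lemma 2 remains valid after conditioning on all the coins.

Let $\theta_n=(3/2)^n$ and $B=2+4/(1-e^{-\chi/4})$. Choose $n_0$ such that
$$\sum_{n\ge n_0}\bigl((1-\delta)^n+2^{1-n}\bigr)\le\tfrac12,\qquad B^2(4r)^{3n}e^{-\theta_n/2}\le1\quad(n\ge n_0).$$
Choose an integer $b$ with $2e^{3\theta_{n_0}-\chi b/4}\le1$. Finally let $\theta_*=\theta_{n_1}$ for a large constant $n_1>n_0$, and let $\Gamma=e^{2\theta_*}$.

Suppose $\Psi_t>\Gamma$. Put $J=\lceil(\ln\Psi_t)/\theta_*\rceil\ge3$ and $K=K_0-J+3$. Then
$$H_t(K,\theta_{n_0})\le e^{3\theta_{n_0}}\bigl(1+e^{-\theta_*J}\Psi_t\bigr)\le2e^{3\theta_{n_0}}.$$
With probability $\delta^b$, the next $b$ generations are forced. In that case Lemma 2(3) brings the mean of $H(K,\theta_{n_0})$ down to at most $B/2$. So $H(K,\theta_{n_0})\le B$ holds after these generations with probability at least $\delta^b/2$.

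Next come stages $n=n_0,\dots,n_1-1$, where stage $n$ lasts $n$ generations. Assume that $H(K,\theta_n)\le B$ when stage $n$ starts.

- Except with probability $(1-\delta)^n$, the stage contains a forced generation.
- Just before the first such generation, $H(K,\theta_n)\le B(4r)^n$, except with probability $2^{-n}$. This follows from Lemma 2(1) and Markov's inequality.
- At the end of the stage, $H(K,2\theta_n)\le B^2(4r)^{3n}$, except with further probability $2^{-n}$. This follows in the same way from parts 2 and 1 of Lemma 2.

By (1), the stage then ends with $H(K,\theta_{n+1})\le2\le B$.

Thus $H_{t+\ell}(K,\theta_*)\le B$ with probability at least $q=\delta^b/4$, where the total length is $\ell=O(n_1^2)$. On this event, (1) gives $\Psi_{t+\ell}\le Be^{-2\theta_*}\Psi_t$. The number $q$ does not depend on $n_1$, while $\theta_*$ grows exponentially in $n_1$. Hence (3) holds once $n_1$ is large enough.

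If $\lambda\le e^{\theta_*K_0/2}$, Lemma 3 bounds the success probability of each generation by $e^{-\Omega(N)}$, and a union bound applies. For larger λ and small $c$, the first $e^{cN}$ individuals all belong to $P_0$, and each is optimal with probability $2^{-N}$. ∎

### C. The Case of Unbounded Pressure

*Proof of Theorem 1, part 2:* We always have $\nu_t\le\lambda\mu_t$, so $r$ may be replaced by $\min(r,\max(\lambda,2))$. By part 1, we may then assume $r_0\le r\le\lambda$ for a large constant $r_0$. Set
$$q=\delta/4,\qquad A'=20A(q)+10,\qquad c=1/(6A'),$$
$$\theta_*=A'\ln\ln r,\qquad j=\Bigl\lfloor\frac{\ln r}{4\ln\ln r}\Bigr\rfloor,\qquad \Gamma=e^{\theta_*j}\le r^{A'/4}.$$
If $\ln\lambda>N^c$, the initial population gives the claim as before. So assume $\ln\lambda\le N^c$.

Suppose $\Psi_t>\Gamma$. Put $J=\lceil\ln(2r\Psi_t)/\theta_*\rceil>j$ and $K=K_0-J+j$. By (P1), $\nu_t(e^{\theta_*(K-j-z)})\le1/2$. This has two consequences.

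First, $EH_{t+1}(K,\theta_*)\le4\Gamma$ by (2).

Second, a parent has level above $K-j$ with probability at least 1/2. If its level is at least $K$, it suffices to flip nothing to obtain an offspring of level at least $K$. Otherwise it has at least $N/2$ ones, and it suffices to flip exactly $j$ ones and nothing else. Each offspring therefore has level at least $K$ with probability at least
$$\tfrac14e^{-\chi}\bigl(\chi/(2j)\bigr)^j\ge2r^{-1/2}.$$

Since $\lambda\ge r$, the inequalities of Chebyshev and Markov show that, with probability at least 3/4,
$$\mu_{t+1}(z\ge K)\ge r^{-1/2}\quad\text{and}\quad H_{t+1}(K,\theta_*)\le32\Gamma.$$
The next objective is $f_0$ with probability at least δ. Then (P2) gives $\nu_{t+1}(z\le k)\le e^{-\sqrt r/2}\mu_{t+1}(z\le k)$ for all $k<K$. Consequently
$$\nu_{t+1}\bigl(e^{\theta_*(K-z)^+}\bigr)\le1+32\Gamma e^{-\sqrt r/2}\le2.$$
By (2), $H_{t+2}(K,\theta_*)\le8$ with probability at least 1/2.

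Altogether, with probability at least $q$, (1) yields
$$\Psi_{t+2}\le16re^{-\theta_*(j-1)}\Psi_t\le r^{2-A'/5}\Psi_t\le(2r)^{-2A(q)}\Psi_t.$$
So Lemma 3 applies with $\ell=2$. Here $K_0\ge\lfloor\sqrt N\rfloor$, $\ln(\lambda\Gamma)=O(N^c)$ and $\beta=\Omega(N^{-c})$. Each generation contains the optimum with probability at most $\exp(-\Omega(N^{1/2-c}))$, and a union bound completes the proof. ∎

## IV. Analysis With Crossover

**Theorem 4.** *Let $\delta<1/2$ be a constant, $\lambda\ge N^{42}$ and $0\le S=o(N)$. Let the auxiliary objectives be arbitrary functions of the level. Suppose that the strategy satisfies $\delta_t\le1/2$ for all $t$, and $\delta_t\le\delta$ for all but at most $S$ values of $t$. Then the GA finds the optimum within $O(\sqrt N+S)$ generations with probability*
$$1-\exp\bigl(-\Omega(N/(\sqrt N+S))\bigr).$$

A binary tournament under $f_1$ improves the mean level by at least as much as any other objective can worsen it. The mean therefore drifts in the right direction as long as the levels are spread widely enough to outweigh mutation. Crossover restores this spread provided that the zeros of different individuals lie in different positions.

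The main task is thus to show that the population stays nearly symmetric under permutations of the positions. Section IV-A introduces a norm that measures this. Section IV-B bounds the spread of the levels. Section IV-C shows that asymmetries caused by sampling grow only polynomially, whatever objectives are chosen. Section IV-D completes the proof.

### A. A Norm for Populations

For distributions $a,b$ on $\{0,1\}^n$, let $a*b$ be the law of the uniform crossover of independent parents. We extend this commutative operation bilinearly to signed measures. Let $aM$ be the result of mutation at rate $p$. Let $\bar a$ be the average of $a$ over all permutations of the positions. A symmetric measure is determined by the weights of its levels, and we identify it with these weights.

Under an objective $g$, the winner of a tournament has law $\nu_t=w_t\mu_t$, where
$$w_t(x)=2\mu_t(g<g(x))+\mu_t(g=g(x))\in[0,2]$$
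depends only on the level of $x$. Define
$$\hat\mu_{t+1}=(\nu_t*\nu_t)M,\qquad \tilde\mu_{t+1}=(\bar\nu_t*\bar\nu_t)M,$$
and let $\hat\mu_0$ be uniform. Then $P_t$ consists of λ independent samples from $\hat\mu_t$.

**Definition 3.** *A **product function** has the form $\varphi(x)=\prod_i\varphi_i(x_i)$, with complex factors satisfying $|\varphi_i|\le1$. The norm $\|a\|$ is the supremum of $|a(\varphi)|$ over all product functions.*

This is the usual injective tensor norm. It is invariant under permutations, and every distribution has norm 1.

**Lemma 5.** *Let $a,b$ be signed measures on $\{0,1\}^n$, where $n\le N$.*

1. *$\|1_{z=k}\,a\|\le\|a\|$. In particular, $|a(z=k)|\le\|a\|$, and $\|wa\|\le3N\|a\|$ for every function $w$ of the level with values in $[0,2]$.*
2. *$\|a*b\|\le\|a\|\|b\|$ and $\|aM\|\le\|a\|$.*
3. *Let $A(x,y)\ge0$ be invariant under simultaneous permutations of the positions of $x$ and $y$, with row sums at most $R$. Then $\|aA\|\le(n+1)^3R\|a\|$.*
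4. *With probability at least $1-e^{-N}$, the empirical distribution of λ independent samples is within $N/\sqrt\lambda$ of their law.*

*Proof:* 1) The indicator $1_{z=k}$ is the average of $\omega^{z-k}$ over all $(n+1)$-th roots of unity ω. These are product functions, and product functions are closed under multiplication.

2) Fix which parent supplies each bit. A product function of the child is then a product function of one parent times a product function of the other. Averaging over independent bit flips also preserves product functions.

3) On level $k$, the kernel $A$ is a nonnegative combination, of total weight at most $R$, of the operations "flip $i$ random zeros and $j$ random ones". It suffices to bound the norm of one such operation, restricted to level $k$, by $(n+1)^2$.

Flip zeros independently with probability $i/k$ and ones with probability $j/(n-k)$, where $0/0=0$. The operation is this process conditioned on the counts $i$ and $j$. These counts are the modes of two binomial laws, so the condition has probability at least $(n+1)^{-2}$. Expand the indicators of the level and of the two counts as in part 1. Each resulting term maps product functions to product functions, which gives the bound.

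4) Take $O(N^2)$ points of the unit disc that cover it within distance $1/(2N)$. Rounding one factor of φ to these points changes $a(\varphi)$ by at most $\|a\|/(2N)$. Hence $\|a\|$ is at most twice the maximum of $|a(\varphi)|$ over $e^{O(N\log N)}$ fixed functions.

Now let $a$ be the sampling error. By Hoeffding's inequality [20] for the real and imaginary parts, each of these values exceeds $N/(2\sqrt\lambda)$ with probability at most $4e^{-N^2/32}$. A union bound finishes the proof. ∎

**Definition 4.** *The population $P_t$ is **accurate** if $\|\mu_t-\hat\mu_t\|\le N^{-20}$. A time $t<N$ is **regular** if $P_0,\dots,P_t$ are accurate and $\ln N\le m_s\le2N/3$ for all $s<t$.*

For $\lambda\ge N^{42}$, each population is accurate with conditional probability at least $1-e^{-N}$. Lemmas 6–9 below are deterministic statements about a run, so they hold however the objectives were chosen.

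The *asymmetry* of the population is $D_t=\|\mu_t-\bar\mu_t\|$. Lemma 5 gives $\|\nu_t-\bar\nu_t\|\le3ND_t$. So if $P_{t+1}$ is accurate and $D_t\le N^{-11}$, then
$$\|\mu_{t+1}-\tilde\mu_{t+1}\|\le N^{-20}+6ND_t\le N^{-9}.\tag{4}$$

### B. The Spread of the Levels

Let $\phi_h$ be the law of $\mathrm{Bin}(h,1/2)-h/2$. If two parents have levels $a,b$ and Hamming distance $h$, their crossover has level $(a+b)/2+v$, where $v$ has law $\phi_h$. Put
$$L_t(k)=1+(k-m_t)^2/m_t.$$

**Lemma 6.** *If $P_0,\dots,P_t$ are accurate, the variance of the level under $\mu_t$ is $O(N)$. If $t$ is regular, then $\mu_t(L_t^2)=O(1)$ and, for $t\ge1$, $m_t=m_{t-1}+O(\sqrt{m_{t-1}})$.*

*Proof:* Let $\kappa=1/(256\cdot24^5)$. We use the following seminorm on random variables:
$$|Z|_*=\Bigl(\operatorname{Var}Z+\kappa\sqrt{E(Z-EZ)^4}\Bigr)^{1/2}.$$
Let $Z,Z'$ be independent copies of $z-m_t$ under $\mu_t$. Put $V=EZ^2$, $W=\sqrt{EZ^4}\ge V$ and $\Lambda_t=|Z|_*$. Let $Z_1,Z_2$ be the values of $z-m_t$ for two independent tournament winners, and let $U=(Z_1+Z_2)/2$. Write $V',W'$ for the analogues of $V,W$ for $U-EU$.

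We first show that $|U|_*\le(1-\kappa/32)\Lambda_t$. We may assume $W>0$. The Paley–Zygmund inequality gives $\Pr(Z^2\ge V/2)\ge V^2/(4W^2)$. A winner is one of the two contestants, so
$$V'\le\tfrac12E\max(Z^2,Z'^2)=V-\tfrac12E\min(Z^2,Z'^2)\le V-\frac{V^5}{64W^4}.$$
From $0\le w_t\le2$ we get $|EZ_1|\le\sqrt V$, $EZ_1^2\le2V$ and $EZ_1^4\le2W^2$. Also
$$W'^2=\tfrac18E(Z_1-EZ_1)^4+\tfrac38(\operatorname{Var}Z_1)^2.$$
Using $(x+y)^2\le\frac32x^2+3y^2$, we obtain
$$W'\le\frac{\bigl((2W^2)^{1/4}+\sqrt V\bigr)^2}{\sqrt8}+2V\sqrt{3/8}\le\tfrac34W+3V.$$

If $V\le W/24$, then $V'\le V$ and $W'\le7W/8$. Otherwise $V'\le V-4\kappa W$ and $W'\le4W$. In both cases
$$|U|_*^2\le\Lambda_t^2-\kappa W/8\le(1-\kappa/16)\Lambda_t^2,$$
which proves the contraction.

An offspring has level $m_t+U+\zeta$, where ζ is the deviation caused by crossover and mutation. We have $E\zeta^4=O(1+Eh^2)$, where the distance $h$ of the parents is at most $N$ and at most the sum of their levels. Accuracy of $P_{t+1}$ changes each level weight by at most $N^{-20}$, and hence changes the mean and the seminorm by $o(1)$. Therefore, for a constant $C$,
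$$\Lambda_{t+1}\le(1-\kappa/32)\Lambda_t+C\min\bigl(\sqrt N,\;1+(m_t^2+\Lambda_t^2)^{1/4}\bigr),$$
$$|m_{t+1}-m_t|\le\Lambda_t+\chi+1.$$
Initially $\Lambda_0=O(\sqrt N)$ and $m_0=N/2+o(1)$. The first claim follows.

For the second, assume $\Lambda_t\le C_1\sqrt{m_t}$ and $m_t\ge\ln N$. Then the additive term is at most $3C\sqrt{m_t}$, and $m_{t+1}=(1+o(1))m_t$. For a large enough constant $C_1$, this gives $\Lambda_{t+1}\le C_1\sqrt{m_{t+1}}$. Induction completes the proof. ∎

Since $\nu_t\le2\mu_t$, we also have $\nu_t(L_t^2)=O(1)$ at regular times.

Let $m=m_t\in[\ln N,2N/3]$, and call a level *typical* if it is within $m/10$ of $m$. We need the following fact for strings of length $N$ or $N-2$.

**(F)** *Let $a,b$ be within 2 of typical levels. A fixed string of level $a$ and a uniform string of level $b$ have distance at least $m/8$, except with probability $e^{-\Omega(m)}$.*

Indeed, at least a quarter of the bits of the second string are ones. The number of zeros of the first string that meet these ones is hypergeometric, with at most $2m$ draws and mean at least $m/5$. Hoeffding's bound for sampling without replacement [20] gives (F).

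**Lemma 7.** *Let $t$ be regular, and assume $D_{t-1}\le N^{-11}$ if $t\ge1$. For every constant $B$, all levels $k$ with $|k-m_t|\le B\sqrt{m_t}$ satisfy $\mu_t(z=k)=\Omega(1/\sqrt{m_t})$.*

*Proof:* For $t=0$, this follows from accuracy and the local limit theorem for the binomial law.

For $t\ge1$, put $m=m_{t-1}$ and draw two parents from $\bar\nu_{t-1}$. By Lemma 6 and (F), with probability at least 1/2 their levels are $m+O(\sqrt m)$ and their distance lies in $[m/8,3m]$. The local limit theorem then gives probability $\Omega(1/\sqrt m)$ that their crossover has level $k$. Mutation changes nothing with probability $\Omega(1)$. This proves the bound for $\tilde\mu_t$, and (4) transfers it to $\mu_t$. ∎

### C. The Population Stays Symmetric

Fix two positions and call them the first and the second. For a measure $a$ on $\{0,1\}^N$, define $a^{01}(y)=a(0,1,y)$ on $\{0,1\}^{N-2}$. Define $a^{00},a^{10},a^{11}$ similarly, and let $a^\bullet$ be the sum of all four. Splitting according to which parents supply the two bits gives
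$$\begin{aligned}4(a*b)^{01}={}&a^{01}*b^\bullet+a^\bullet*b^{01}+(a^{00}+a^{01})*(b^{01}+b^{11})\\&+(a^{01}+a^{11})*(b^{00}+b^{01}).\end{aligned}\tag{5}$$

Put $w_t^{01}(y)=w_t(0,1,y)$, and define a kernel $A_t$ on $\{0,1\}^{N-2}$ by
$$\rho A_t=(1-2p)\bigl((w_t^{01}\rho)*\bar\nu_t^\bullet\bigr)M.$$
It is nonnegative and invariant under permutations. Lemma 9 will show that it propagates the difference between the two positions. Its row sums are at most 2, which by itself would allow exponential growth. The next lemma rules this out.

**Lemma 8.** *Let $t$ be regular, and assume $D_j\le N^{-11}$ for all $j<t$. Then, for every $s\le t$, the row sums of $A_s\cdots A_{t-1}$ are at most $N^3$.*

*Proof:* Row sums depend only on the level, so it suffices to work with symmetric measures. Let $A_j(k,\cdot)$ be the image of the uniform distribution on level $k$. We compare these images with $\pi_j=\bar\mu_j^{01}$, whose level weights are
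$$\pi_j(k)=\mu_j(z=k+1)\frac{(k+1)(N-k-1)}{N(N-1)}.\tag{6}$$
Put $q_j=m_j/N$. In the first two steps, fix $j<t$ and write $m=m_j$, $m'=m_{j+1}$, $L=L_j$, $L'=L_{j+1}$ and $\bar\nu=\bar\nu_j$.

*Step 1: each row is bounded by a multiple of $\pi_{j+1}$ plus a contracting remainder.* We show that there are a constant $C$ and nonnegative measures $R_j(k,\cdot)$ such that
$$A_j(k,\cdot)\le\frac C{q_j}\pi_{j+1}+R_j(k,\cdot),\qquad R_j(k,L')\le\tfrac34L(k).\tag{7}$$

Cross a string of level $k$ with a partner drawn from $\bar\nu^\bullet$, and mutate the child. Let $k'$ be the resulting level and $h$ the distance of the parents. Then $A_j(k,\cdot)$ is at most twice the law of $k'$. Since $h$ is at most the sum of the parents' levels, Lemma 6 gives
$$\bigl(E(k'-m')^4\bigr)^{1/4}\le\tfrac12|k-m|+O(\sqrt{k+m})\le0.55|k-m|+O(\sqrt m).$$
As $2\cdot0.55^2<2/3$, we get $2EL'(k')\le\frac23L(k)+C_2$ for a constant $C_2$. If $L(k)\ge12C_2$, we may take $R_j(k,\cdot)=A_j(k,\cdot)$.

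Otherwise $k=m+O(\sqrt m)$ and $EL'(k')^2=O(1)$. Let $\mathcal E$ be the event that $h\ge m/8$ and $|k'-m'|\le B\sqrt{m'}$. By (F) and Chebyshev's inequality, $\mathcal E$ fails with probability $O(B^{-2})+o(1)$. Let $R_j(k,\cdot)$ be twice the law of $k'$ restricted to the complement of $\mathcal E$. For a large constant $B$, the Cauchy–Schwarz inequality gives $R_j(k,L')\le3/4$.

Given the parents, the $h$ positions where they differ hold independent fair bits, also after mutation. So each value of $k'$ occurs together with $\mathcal E$ with probability $O(1/\sqrt m)$. By Lemma 7 and (6), $\pi_{j+1}$ gives each such value weight $\Omega(q_j/\sqrt m)$. This proves (7).

*Step 2: the kernel maps $\pi_j$ almost into $\pi_{j+1}$.* We show that there is a nonnegative measure $F_j$ such that
$$\pi_jA_j\le\pi_{j+1}+F_j,\qquad F_j(L')=O(q_j/N).\tag{8}$$

We have $\pi_jA_j=(1-2p)(\bar\nu^{01}*\bar\nu^\bullet)M$. Since $\bar\nu^{10}=\bar\nu^{01}$, identity (5) gives
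$$\bar\nu^{01}*\bar\nu^\bullet=(\bar\nu*\bar\nu)^{01}+\tfrac12\Delta,\qquad \Delta=\bar\nu^{01}*\bar\nu^{01}-\bar\nu^{00}*\bar\nu^{11}.$$
Mutation preserves the first two bits with probability at least $1-2p$. Hence
$$\pi_jA_j\le\tilde\mu_{j+1}^{01}+\tfrac12\Delta^+M,$$
where $\Delta^+$ is the positive part of Δ.

By (4), the level weights of $\tilde\mu_{j+1}^{01}$ and $\pi_{j+1}$ differ by at most $N^{-9}$. As $L'\le N^2$, this contributes at most $N^{-6}$ to $F_j(L')$. Moreover, the mean of $L'$ after mutating a string of level $k$ is $O(L(k))$. It therefore suffices to prove $\Delta^+(L)=O(m/N^2)$.

Let $J(a,b)$ be the law of the crossover of independent uniform strings of length $N-2$ and levels $a,b$. Now let $a,b$ be independent levels drawn under $\bar\nu$. Then
$$N^2(N-1)^2\Delta=E\bigl[c_0J_0-\tfrac12c_1J_1-\tfrac12c_2J_2\bigr],\tag{9}$$
where
$$\begin{aligned}c_0&=a(N-a)b(N-b),&J_0&=J(a-1,b-1),\\c_1&=a(a-1)(N-b)(N-b-1),&J_1&=J(a-2,b),\\c_2&=b(b-1)(N-a)(N-a-1),&J_2&=J(a,b-2).\end{aligned}$$
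Terms with coefficient zero are omitted. Put $L_{ab}=L(a)+L(b)$. Under $J_0$, the level has mean $(a+b)/2-1$ and variance at most $(a+b)/4$. Thus $J_0(L)=O(L_{ab})$. We distinguish two cases.

a) *Both levels are typical.* All $c_i$ are then $O(m^2N^2)$, and
$$\tfrac12(c_1+c_2)\ge\sqrt{c_1c_2}\ge(1-O(1/m))c_0.$$
To compare $J_0$ with $J_1$, take parents for $J_0$, flip a random zero of the first and flip a random one of the second. This produces parents for $J_1$. The sum of the levels is unchanged, and the distance changes by 0 or ±2.

Direct calculation with binomial coefficients gives
$$\phi_{h-2}(v)-\phi_h(v)=\phi_h(v)\frac{h-4v^2}{h(h-1)}.$$
Also $L((a+b)/2-1+v)=O(L_{ab}+v^2/m)$. Under $\phi_h$, the second and fourth moments are $O(h)$ and $O(h^2)$. So for $h=\Theta(m)$, the $L$-weighted sum of $|\phi_{h-2}-\phi_h|$ is $O(L_{ab}/m)$. By (F), distances below $m/8$ contribute only $O(L_{ab})e^{-\Omega(m)}$.

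It follows that $|J_0-J_1|(L)=O(L_{ab}/m)$, and likewise for $J_2$. The bracket in (9) equals
$$\bigl(c_0-\tfrac12(c_1+c_2)\bigr)J_0+\tfrac12c_1(J_0-J_1)+\tfrac12c_2(J_0-J_2).$$
Its positive part therefore integrates $L$ to $O(mN^2L_{ab})$, and $EL_{ab}=O(1)$.

b) *One level, say $a$, is not typical.* Then $L(a)\ge m/100$ and $a\le11|a-m|$, which together imply $a=O(L(a))$. The positive part of the bracket is at most $c_0J_0$, and
$$c_0J_0(L)=O(N^2abL_{ab})=O\bigl(N^2L(a)^2\,bL(b)\bigr).$$
By Lemma 6, $EL(a)^2=O(1)$ and $E[bL(b)]=O(m)$. By independence, this case also contributes $O(mN^2)$.

Dividing by $N^2(N-1)^2$ proves (8).

*Step 3: iteration.* The case $s=t$ is trivial. Otherwise start at time $s$ from the uniform distribution on any level. By (7) and (8), its image at time $j$ is at most $u_j\pi_j+\omega_j$. Here $u_s=0$, $\omega_s$ is the starting distribution, and
$$v_j=\omega_j(L_j)/q_j,\qquad u_{j+1}=u_j+Cv_j,\qquad \omega_{j+1}=\omega_jR_j+u_jF_j.$$
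Since $q_{j+1}=(1+o(1))q_j$, we have $v_{j+1}\le\frac45v_j+O(u_j/N)$. Hence $u_j+5Cv_j$ grows by a factor of at most $1+O(1/N)$ per generation. There are fewer than $N$ generations, and $v_s=O(N^3/m_s^2)=o(N^3)$. So the final mass is at most $u_t+v_t\le N^3$. ∎

**Lemma 9.** *If $t$ is regular, then $D_t\le N^{-11}$.*

*Proof:* We use induction on $t$. Let τ exchange the two fixed positions, and put $\rho_s=\mu_s^{01}-\mu_s^{10}$. Let $d$ be the signed measure on two bits with weight 1 at 01 and weight −1 at 10. Then $\mu_s-\tau\mu_s=d\otimes\rho_s$.

For $s<t$, put $a=\nu_s-\tau\nu_s=d\otimes(w_s^{01}\rho_s)$. Since crossover is bilinear and commutative,
$$\nu_s*\nu_s-\tau(\nu_s*\nu_s)=2a*\bar\nu_s+a*(\nu_s+\tau\nu_s-2\bar\nu_s).$$
The last term has norm at most $(6ND_s)^2\le36N^{-20}$. The first term changes sign under τ. By (5), it equals $d\otimes((w_s^{01}\rho_s)*\bar\nu_s^\bullet)$. Mutation multiplies $d$ by $1-2p$. Adding the sampling errors, we obtain
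$$\rho_0=\xi_0,\qquad \rho_{s+1}=\rho_sA_s+\xi_{s+1},$$
where every $\xi_s$ with $s\le t$ has norm at most $38N^{-20}$.

Thus $\rho_t=\sum_{s\le t}\xi_sA_s\cdots A_{t-1}$. Lemma 5(3) and Lemma 8 give
$$\|\rho_t\|\le N\cdot N^3\cdot N^3\cdot38N^{-20}=38N^{-13}.$$
So $\|\mu_t-\tau\mu_t\|\le76N^{-13}$ for every transposition τ. Each permutation is a product of fewer than $N$ transpositions. Therefore $D_t\le76N^{-12}\le N^{-11}$. ∎

### D. The Running Time

Let $G_t=\frac12(1-2p)E|z(X)-z(X')|$, where $X,X'$ are independent with law $\mu_t$. Put $e_t=-1$ if $f_1$ is chosen at time $t$, and $e_t=1$ otherwise.

A tournament returns the smaller of two levels under $f_1$, the larger under $f_0$, and at most the larger under any objective. Crossover preserves the mean level. So if $P_{t+1}$ is accurate, then
$$m_{t+1}\le m_t+e_tG_t+\chi(1-2m_t/N)+N^{-18}.\tag{10}$$
For $f_0$ and $f_1$, the reverse inequality holds with $-N^{-18}$ in place of $N^{-18}$. At regular times, Lemmas 6, 7 and 9 give
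$$G_t=\Theta(\sqrt{m_t}).\tag{11}$$

*Proof of Theorem 4:* Let $T=\lceil C_3(\sqrt N+S)\rceil=o(N)$ for a large constant $C_3$. Let $T_*$ be the first time at which $P_t$ is inaccurate or $m_t\notin[\ln N,2N/3]$.

For $t<\min(T,T_*)$, the number $g_t=G_t/(2\sqrt{m_t})$ lies between two positive constants, by (11). Denote the lower one by $c$. The martingale
$$Y_t=\sum_{s<\min(t,T_*)}\bigl(e_s-(2\delta_s-1)\bigr)g_s,\qquad t\le T,$$
has bounded increments. By the maximal Azuma–Hoeffding inequality and Lemma 5(4), the following holds except with probability $e^{-\Omega(N/T)}$: the populations $P_0,\dots,P_{T+1}$ are accurate, and $|Y_t|\le\sqrt N/100$ for all $t\le T$. We work on this event.

By (10) and the concavity of the square root, for $t<\min(T,T_*)$,
$$\sqrt{m_{t+1}}-\sqrt{m_t}\le Y_{t+1}-Y_t-(1-2\delta_t)g_t+\eta_t.\tag{12}$$
Here $\eta_t=O(1/\sqrt{\ln N})$, and $\eta_t\le N^{-18}$ whenever $m_t\ge N/2$.

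If $T_*>T$, summing (12) gives
$$\sqrt{m_T}\le2\sqrt N-c(1-2\delta)(T-S)+o(T).$$
For large $C_3$ the right side is negative, which is impossible. So $T_*\le T$, and $T_*$ is regular.

Suppose that $m_{T_*}>2N/3$. Let $s$ be the last earlier time with $m_s\le0.51N$. By Lemma 6, $m_{s+1}\le0.52N$. Summing (12) from $s+1$ to $T_*-1$ gives
$$\bigl(\sqrt{2/3}-\sqrt{0.52}\bigr)\sqrt N\le\sqrt N/50+o(1),$$
which is false. Hence $m_{T_*}<\ln N$.

Draw two parents from $\bar\nu_{T_*}$. By Lemma 6, with probability $1-o(1)$ each has at most $2\ln N$ zeros. By symmetry, with probability $1-o(1)$ they have no zero in common. Their crossover is then optimal with probability at least $2^{-4\ln N}$, and mutation preserves it with probability $\Omega(1)$. Since $4\ln2<3$, we get $\tilde\mu_{T_*+1}(z=0)\ge N^{-3}$.

By Lemma 9 and (4), $\mu_{T_*+1}(z=0)\ge N^{-3}-N^{-9}>0$. So $P_{T_*+1}$ contains the optimum. ∎

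The proof uses the assumptions on $\delta_t$ only before time $\min(T,T_*)$. This lets us apply it to an agent that still has to learn.

**Corollary 10.** *Let $\varepsilon\in(0,1)$ be a constant, $0<\alpha\le1$, $0\le\gamma\le N^{-1/2}$ and $\lambda\ge N^{42}$. Let the agent have $S=o(N)$ states. With probability $1-o(1)$, Algorithm 1 finds the optimum in $O(\sqrt N+S)$ generations. With crossover switched off, its running time is $e^{\Omega(N)}$ with probability $1-e^{-\Omega(N)}$.*

*Proof:* The second claim is Theorem 1 with $r=2$ and $\delta=\varepsilon/2$.

For the first, consider the Q-values at a time before $\min(T,T_*)$. By (10), its reverse and (11), every earlier reward has absolute value between $\Omega(\sqrt{\ln N})$ and $O(\sqrt N)$. It is positive for $f_1$ and negative for $f_0$. All Q-values are therefore $O(\sqrt N)$, and the discounted term in each update is $O(1)$. So the sum of the reward and the discounted term has the sign of the reward.

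By induction, $Q(s,f_1)\ge0\ge Q(s,f_0)$ in every state $s$. Once an action has been taken in $s$, at least one of these inequalities is strict. Thus $\delta_t=1/2$ on the first visit to a state, and $\delta_t=\varepsilon/2$ on all later visits. The proof of Theorem 4 applies. ∎

For example, the agent may have a single state, or its state may be the mean target fitness rounded to bands of any width $\omega(1)$.

### E. A Lower Bound for Error Probabilities Above 1/2

**Theorem 11.** *Let $\delta\in(1/2,1)$ be a constant and $\lambda\ge N^{42}$. There is a constant $c>0$ such that, under every δ-bounded strategy, the running time of the GA exceeds $e^{c\sqrt N}$ with probability at least $1-e^{-c\sqrt N}$.*

*Proof:* We may assume $\lambda\le e^{\sqrt N/16}$, since otherwise the initial population gives the claim. Let $I_t$ indicate that $P_0,\dots,P_t$ are accurate. If $I_t=1$, then $G_t=O(\sqrt N)$ by Lemma 6. Choose $\theta=\Theta(1/\sqrt N)$ so small that $e^{\theta G_t}\le\delta/(1-\delta)$ in this case. Then
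$$\delta_te^{-\theta G_t}+(1-\delta_t)e^{\theta G_t}\le1.$$

Put $X_t=I_te^{-\theta m_t}$, and use the reverse of (10). If $m_t\le N/3$, the conditional mean of $X_{t+1}$ is at most $X_t$. If $m_t>N/3$, then $X_{t+1}\le e^{-0.3\theta N}$. Hence $EX_t\le(t+1)e^{-0.3\theta N}$.

Let $T'$ be the first time with $I_t=0$ or $m_t<N/4$. For small $c$, Markov's inequality and a union bound give $T'>e^{c\sqrt N}$ except with probability $e^{-2c\sqrt N}$.

It remains to exclude an optimal individual far from the mean. Let $\Phi_t=\mu_t(e^{-z/\sqrt N})$. Given parents of levels $a,b$, the offspring has independent bits and mean level at least $(a+b)/2-\chi$. By Hoeffding's lemma, its mean value of $e^{-z/\sqrt N}$ is at most $2e^{-(a+b)/(2\sqrt N)}$. Since $\nu_t\le2\mu_t$, conditionally on the history,
$$E\Phi_{t+1}\le8\mu_t\bigl(e^{-z/(2\sqrt N)}\bigr)^2\le16e^{-\sqrt N/8}+16\mu_t(z\le N/8)\,\Phi_t.\tag{13}$$
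The second step splits at level $N/8$ and uses the Cauchy–Schwarz inequality.

For $t<T'$, Lemma 6 gives $\mu_t(z\le N/8)=O(1/N)$. Also $E\Phi_0\le e^{1/8-\sqrt N/2}$. By induction, $E[\Phi_t1_{t\le T'}]\le32e^{-\sqrt N/8}$. A population containing the optimum has $\Phi_t\ge1/\lambda$. So the probability that $t\le T'$ and $P_t$ contains the optimum is at most $32e^{-\sqrt N/16}$. A union bound completes the proof. ∎

## V. Discussion

### A. How Much Does Exploration Cost With Crossover?

The first inequality in (13) holds for every objective, and it implies $E\Phi_{t+1}\le8\Phi_t$. So $P_t$ contains the optimum with probability at most $\lambda8^te^{1/8-\sqrt N/2}$. For polynomial λ, even a strategy that always chooses $f_1$ needs $\Omega(\sqrt N)$ generations.

For polynomial $\lambda\ge N^{42}$, an error probability bounded away from 1/2 from below thus costs the GA at most a constant factor. Without crossover, binary tournaments solve OneMax in polynomial time when $\chi<\ln2$ [10], and any constant error probability makes the time exponential.

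### B. What Remains Open?

The upper bound needs a very large polynomial population, and we do not know the smallest size that suffices. It holds with high probability and is not a bound on the expected time. Its proof uses binary tournaments and objectives that depend only on the level. The boundary case $\delta=1/2$ is not settled.

Corollary 10 covers neither a constant positive discount factor nor one state per fitness value, which are the choices in [1]. Theorem 1 does cover such agents. It does not cover mutation rates $o(1/N)$, selection rules that violate (P2), or algorithms that retain parents.

## VI. Conclusion

For generational algorithms with mutation rate χ/N on OneMax with the obstructive ZeroMax objective, the following hold with high probability:

- Without crossover, every constant error probability forces a running time of $e^{N^{\Omega(1)}}$, for all population sizes and all pressures $r\ge2$. For bounded pressure, it forces $e^{\Omega(N)}$.
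- With uniform crossover, binary tournaments and $\lambda\ge N^{42}$, the critical error probability is 1/2. Below it, $O(\sqrt N)$ generations suffice, even with arbitrary auxiliary functions of the level. Above it, the running time is $e^{\Omega(\sqrt N)}$.
- In this GA, Q-learning with mean-fitness rewards, $S=o(N)$ states and $\gamma\le N^{-1/2}$ reaches the optimum in $O(\sqrt N+S)$ generations for every constant exploration rate $0<\varepsilon<1$.
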